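# One Random Weight Makes Prediction Games PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomizing a classifier is a common defense against evasion attacks. Randomized prediction games turn this defense into a training method: a Support Vector Machine (SVM) and an attacker choose Gaussian distributions over weights and samples, and the classifier is read off a Nash equilibrium. We ask whether randomization changes the cost of finding that equilibrium. Without it, we show that an equilibrium can be computed in polynomial time, for all data and all regularization parameters. This remains true under isotropic noise on the samples, and arbitrary axis-aligned noise on the samples still admits a fully polynomial approximation scheme. In contrast, randomizing a single weight of the classifier makes the problem PPAD-complete. When more weights are randomized, it is PPAD-complete even at inverse-polynomial accuracy. The reduction uses the standard hinge losses and Euclidean attack cost, and encodes the hard instance in the training set.

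## I. Introduction

Spam filters and malware detectors face opponents who alter their samples to escape detection. One response is to train the classifier as a player in a game against such an opponent [1]. In the *static prediction games* of Brückner *et al.* [2], a learner picks a weight vector while a data generator, at a quadratic price, moves the training samples. A second response is to randomize the classifier, so that the attacker cannot know it exactly [3]. Rota Bulò *et al.* [4] combined the two in *randomized prediction games*, whose main instance is an SVM with Gaussian weights.

In both models, training means computing a Nash equilibrium. The available convergence guarantees rest on monotonicity of the pseudo-gradient. The sufficient conditions of [2] require smooth losses with equal second derivatives, which excludes the two hinge losses of [4]. In [4], the static algorithm is carried over to the randomized game, which suggests that randomization is computationally free.

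In this work we show that it is not, and that it matters which player randomizes. The table summarizes our results on finding an $\epsilon$-equilibrium. Here $Z$ bounds the dimensions of the instance and the magnitude of its numbers, and the means of the weights and samples are unconstrained.

| What is randomized | Complexity |
|---|---|
| Nothing, or the samples, isotropically | polynomial in the input length and $\log(1/\epsilon)$ |
| The samples, with arbitrary variances per feature | polynomial in the input length and $Z/\epsilon$ |
| One weight | PPAD-complete |
| A subset of the weights | PPAD-complete, even for polynomially bounded $Z/\epsilon$ |

Thus one noisy weight makes training as hard as solving an arbitrary bimatrix game [5]. The reason is that the static game reduces to a fixed-point problem in one variable, the norm of the weight vector. With $J$ randomized weights, the game can express any piecewise-linear fixed-point problem in $J+1$ variables.

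Sect. II defines the game and the computational problem. Sect. III gives the algorithms, and Sect. IV proves hardness. We discuss the scope of the results in Sect. V and earlier work in Sect. VI, and conclude in Sect. VII.

## II. The Randomized SVM Game

### A. Definition of the game

We use the game of [4, Sect. III]. The training set is $(\hat x_i,y_i)\in\mathbb Q^k\times\{\pm1\}$, $1\le i\le n$. We multiply each sample, before and after manipulation, by its label, and write $z_i=y_i\hat x_i$.

**The learner** chooses the parameters of a weight vector $W\sim\mathcal N(w,\operatorname{diag}\sigma^2)$ and of a bias $B\sim\mathcal N(b,\sigma_b^2)$.

**The data generator** chooses the parameters of the manipulated samples $X_i\sim\mathcal N(x_i,\operatorname{diag}\tau_i^2)$.

All draws are independent. Given $\rho_l,\rho_d>0$, the expected costs are

$$
\begin{aligned}
\bar c_l&=\frac{\rho_l}{2}\,\mathbb E\|W\|^2+\sum_i\mathbb E[1-W\cdot X_i-y_iB]_+,\\
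\bar c_d&=\frac{\rho_d}{2}\sum_i\mathbb E\|X_i-z_i\|^2+\sum_i\mathbb E[1+W\cdot X_i+y_iB]_+.
\end{aligned}
$$

Each standard deviation ranges over a prescribed interval, whose lower end we call its *floor*. The floors are denoted by $\underline\sigma$, $\underline\sigma_b$ and $\underline\tau$, the last being common to all samples. The mean bias satisfies $|b|\le b_{\max}$, and the game is *unbiased* if $B$ is fixed at $0$. The means $w$ and $x_i$ are unconstrained. By Lem. 1 below, this is equivalent to confining them to sufficiently large boxes, so the strategy sets can be taken compact, as in [4].

A weight is *randomized* if its floor is positive. The game is *one-sided* if $\underline\sigma=0$ or $\underline\tau=0$. An *$\epsilon$-equilibrium* is a profile in which neither player can save more than $\epsilon$ by deviating.

All inputs, including $\epsilon\in(0,1]$, are rationals written in binary. We let $Z\ge2$ bound $n$, $k$, $1/\rho_l$, $1/\rho_d$ and the absolute values of all input numbers.

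### B. Reduction to the means

The *reduced game* is obtained by fixing all standard deviations at their floors. The first part of the next lemma is the classical fact that a player with a convex cost gains nothing from mixing [6].

**Lemma 1.** *In a one-sided game:*

1. *every $\epsilon$-equilibrium of the reduced game is an $\epsilon$-equilibrium of the game;*
2. *the means of every $1$-equilibrium, and of the best replies to it, have norm at most $Z^{O(1)}$;*
3. *if the game is unbiased, the means of every $\epsilon$-equilibrium form a $Z^{O(1)}\sqrt\epsilon$-equilibrium of the reduced game.*

*Proof.* Each expected loss is a convex and even function of any single standard deviation. It is therefore nondecreasing on $[0,\infty)$, as are the regularizers. This gives 1.

Suppose that $\underline\tau=0$. The generator can play $X_i=0$ at cost $Z^{O(1)}$, whatever the learner does. Hence each reply of the generator that is within $1$ of optimal has norm at most $Z^{O(1)}$. Against such a reply, $w=0$ costs the learner $Z^{O(1)}$, which bounds the learner's replies as well. If $\underline\sigma=0$, exchange the roles and start from $W=0$. This gives 2.

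Finally, the learner saves at least $\frac{\rho_l}{2}\|\sigma-\underline\sigma\|^2$ by moving to the floors, and likewise for the generator. So in an $\epsilon$-equilibrium these standard deviations are within $\sqrt{2Z\epsilon}$ of their floors. The costs are $Z^{O(1)}$-Lipschitz on the bounded sets just found, which gives 3. ∎

In a one-sided reduced game every margin is exactly Gaussian, so the central-limit approximation used in [4] is exact there. Let $\Phi$ and $\varphi$ be the distribution function and density of $\xi\sim\mathcal N(0,1)$, and put

$$H(a,s)=\mathbb E[a+s\xi]_+ .$$

For $s>0$ we have $\partial_aH=\Phi(a/s)$ and $\partial_sH=\varphi(a/s)$. For $s=0$, $\partial_aH$ denotes the subdifferential of $[a]_+$. A margin with mean $m$ and standard deviation $s$ costs the learner $H(1-m,s)$ and the generator $H(1+m,s)$.

### C. Membership in PPAD

We use two standard facts.

- A Lipschitz convex function that can be evaluated efficiently can be minimized over a product of balls in time polynomial in the dimension and in the logarithms of the radii, the Lipschitz constant and the inverse accuracy [7].
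- A $\Delta$-minimizer of a $\mu$-strongly convex function is within $\sqrt{2\Delta/\mu}$ of the minimizer. Hence, if the function is Lipschitz in a parameter, the minimizer is $\frac12$-Hölder in that parameter.

**Lemma 2.** *For unbiased games with $\underline\tau=0$, finding an $\epsilon$-equilibrium is in PPAD.*

*Proof.* In the reduced game, map $w$ to the learner's best reply to the generator's best reply to $w$. By the proof of Lem. 1, this maps a cube of side $Z^{O(1)}$ into itself. By the two facts above, the map is computable to any binary precision in polynomial time, and it is $\frac14$-Hölder with constant $Z^{O(1)}$.

For polynomially computable and polynomially continuous self-maps of a cube, finding a point that moves by at most a given tolerance is in PPAD [8, Prop. 2.2]. For a tolerance of $\epsilon/Z^{O(1)}$, such a point and an accurate best reply to it form an $\epsilon$-equilibrium. ∎

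## III. Finding an Equilibrium with Deterministic Weights

In this section $\underline\sigma=0$, while the bias and the samples may be randomized. We work in the reduced game and put $Y=Z/\epsilon$.

Raising $\sigma_b$ to at least $\epsilon/(8n)$ changes each cost by at most $\epsilon/8$. We may therefore assume this bound and look for an $\epsilon/2$-equilibrium. With $T=\operatorname{diag}\underline\tau^2$, all margins have the same standard deviation

$$s(w)=(\sigma_b^2+w^\top Tw)^{1/2}.$$

### A. Eliminating the data generator

Let $r\ge0$ and $s\ge\sigma_b$ be guesses for $\|w\|$ and $s(w)$. For a clean margin $p\in\mathbb R$, let $m$ be the unique solution of

$$m+\frac{r^2}{\rho_d}\,\Phi\Big(\frac{1+m}{s}\Big)=p.\tag{1}$$

Define

$$\alpha=\Phi\Big(\frac{1-m}{s}\Big),\qquad \beta=\Phi\Big(\frac{1+m}{s}\Big),\qquad \chi=\frac1s\,\varphi\Big(\frac{1-m}{s}\Big),$$

$$L_{r,s}(p)=H(1-m,s)+\frac{r^2}{\rho_d}\int_{(1+m)/s}^\infty\Phi(2/s-t)\,\varphi(t)\,dt .$$

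Differentiating in $m$ and using (1) gives $L_{r,s}'(p)=-\alpha$. Since $m$ increases with $p$, the function $L_{r,s}$ is convex.

For arguments bounded by $Y^{O(1)}$, all these quantities are $Y^{O(1)}$-Lipschitz in $(p,r,s)$. They are computable to any binary precision in polynomial time, by bisection for (1) and by truncation and Taylor expansion for the integrals.

A subscript $i$ denotes evaluation at $p_i=w\cdot z_i+y_ib$. Put

$$\Lambda=\rho_l+\frac1{\rho_d}\sum_i\alpha_i\beta_i,\qquad \Gamma=\sum_i\chi_i,\qquad R=\frac1{\rho_l}\sum_i\|z_i\|_1,\qquad \mu=\frac{\epsilon}{8Z^2}.$$

For $\lambda\ge\rho_l$ and $\gamma\ge0$, consider the strongly convex function

$$P(w,b)=\frac\lambda2\|w\|^2+\frac\gamma2\,w^\top Tw+\frac\mu2b^2+\sum_iL_{r,s}(p_i).\tag{2}$$

**Lemma 3.** *There is an absolute constant $c$ with the following property. Suppose that $\|w\|\le R$, that $b$ minimizes $P(w,\cdot)$ on $[-b_{\max},b_{\max}]$, and that*

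$$\big|r-\|w\|\big|,\qquad |s-s(w)|,\qquad \Big\|\Lambda w+\Gamma Tw-\sum_i\alpha_iz_i\Big\|\tag{3}$$

*are at most $Y^{-c}$. Then $(w,b)$ and $x_i=z_i-\beta_iw/\rho_d$ form an $\epsilon/3$-equilibrium.*

*Proof.* Assume first that the quantities in (3) vanish. By (1), the mean margin of $x_i$ is $m_i$. The generator's gradient is then $\rho_d(x_i-z_i)+\beta_iw=0$. The learner's gradient in $w$ is

$$\rho_lw-\sum_i\alpha_ix_i+\Gamma Tw=\Lambda w+\Gamma Tw-\sum_i\alpha_iz_i=0.$$

The learner's derivative in $b$ is $-\sum_i\alpha_iy_i$. By optimality of $b$, its product with $b'-b$ is at least $-2\mu Z^2=-\epsilon/4$ for every feasible $b'$.

In general, these statements hold up to errors of $Y^{O(1)-c}$. Each cost is convex in its player's strategy, and best replies have norm at most $Y^{O(1)}$. The claim follows for large $c$. ∎

### B. Searching over the guesses

**Theorem 1 (Tractability).** *Suppose that no weight is randomized.*

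1. *If the entries of $\underline\tau$ are equal, and in particular in the static game, an $\epsilon$-equilibrium can be found in time polynomial in the input length.*
2. *For arbitrary $\underline\tau$, one can be found in time polynomial in the input length and $Z/\epsilon$.*

*Proof.* For 1, write $T=\tau^2I$. Given $r\in[0,R]$, set

$$s=(\sigma_b^2+\tau^2r^2)^{1/2},\qquad \lambda=\rho_l,\qquad \gamma=0.$$

Let $(w_r,b_r)$ minimize (2) subject to $\|w\|\le r$ and $|b|\le b_{\max}$. For $r>0$, optimality gives $\sum_i\alpha_iz_i=\lambda_rw_r$ for some $\lambda_r\ge\rho_l$, with $\lambda_r=\rho_l$ if $\|w_r\|<r$. Put $\Lambda^*=\Lambda+\tau^2\Gamma\ge\rho_l$ and

$$\Delta(r)=\Lambda^*r-\Big\|\sum_i\alpha_iz_i\Big\|.$$

Then $\Delta(0)\le0\le\Delta(R)$.

If $\|w_r\|=r$, the first two quantities in (3) vanish and the third equals $|\Delta(r)|$. If $\|w_r\|<r$, then

$$\Delta(r)=(\Lambda^*-\rho_l)\,r+\rho_l\,(r-\|w_r\|).$$

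Both terms are nonnegative, and the first bounds the third quantity in (3). In either case, all quantities in (3) are at most $Z^{O(1)}|\Delta(r)|$.

For $r<r'$, projecting $w_{r'}$ onto the smaller ball shows that $(w_r,b_r)$ is a $Y^{O(1)}(r'-r)$-minimizer of the problem for $r'$. Hence $\Delta$ is $\frac12$-Hölder with constant $Y^{O(1)}$.

Now bisect on $r$, evaluating $\Delta$ by convex minimization. At each step, either $|\Delta|$ is small enough for Lem. 3, or its computed sign is reliable. The search ends after $O(\log Y)$ steps.

For 2, given $(r,s,\lambda,\gamma)$, minimize (2) subject only to $|b|\le b_{\max}$. The minimizer satisfies $\lambda w+\gamma Tw=\sum_i\alpha_iz_i$, so $\|w\|\le R$. Therefore

$$(r,s,\lambda,\gamma)\mapsto(\|w\|,\ s(w),\ \Lambda,\ \Gamma)$$

maps the box

$$[0,R]\times[\sigma_b,\sigma_b+ZR]\times[\rho_l,\rho_l+n/\rho_d]\times[0,n/\sigma_b]$$

into itself. The map is $\frac12$-Hölder with constant $Y^{O(1)}$, and it has a fixed point by Brouwer's theorem. Hence a grid with $Y^{O(1)}$ points contains one that moves little enough for Lem. 3 to apply. We try them all.

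In both parts, rounding the resulting profile to precision $Y^{-O(1)}$ leaves an $\epsilon/2$-equilibrium. ∎

## IV. Hardness with Randomized Weights

We now build a training set whose equilibria evaluate a neural network and feed its outputs back into its inputs.

A *network* has input nodes $0,\dots,J$ and hidden nodes arranged in layers $1,\dots,D$. The value of a hidden node $h$ is

$$p_h=\Big[1+\sum_va_{hv}p_v\Big]_+,\tag{4}$$

where $v$ ranges over the inputs and the earlier layers. The outputs are $g_j=\sum_ha'_{jh}p_h$, for $0\le j\le J$. We require them to lie in $[-1,1]$ for all inputs. Let $M\ge2$ be the number of nodes, and let $A\ge2$ bound the absolute values of the coefficients.

A hidden node with no incoming edges has value $1$. It can supply arbitrary offsets to later layers, so the constant in (4) is no restriction.

### A. Construction of the training set

Fix a rational $\delta\in(0,1)$ and a large absolute integer constant $C$. Set

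$$\eta=\Big(\frac{\delta}{(MA)^D}\Big)^C,\qquad \sigma=\eta^2,\qquad \nu=\eta^{3D+12},\qquad K=\frac1\nu,\qquad N=200M.$$

We write $O^*(t)$ for a quantity of norm at most $(MA)^{O(D)}t$, where the implied constant does not depend on $C$. For large $C$, the factor $(MA)^{O(D)}$ is absorbed by any fixed positive power of $\eta$.

**The features.** There is one feature for each node $v$, with basis vector $e_v$. Its scale is

$$\gamma_0=1,\qquad \gamma_j=\eta^3\ \ (1\le j\le J),\qquad \gamma_h=\eta^{3+\ell}\ \ (h\text{ in layer }\ell).$$

Put $\bar e_v=e_v/\gamma_v$. There are $J$ further features, with basis vectors $f_1,\dots,f_J$, and a subscript $U$ denotes restriction to them.

The weights of these last $J$ features have floor $\sigma$. All other floors are $0$, and the intervals for the weights and samples have upper end $1$. The game is unbiased, with $\rho_l=\rho_d=1$.

**The samples.** Define

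$$o_j=\frac1{30}\sum_ha'_{jh}\bar e_h,\qquad \Psi(r)=\Big(1+N+\frac J2\Big)r+\frac{2J+1}{r},\qquad \zeta=\frac{\Psi(5/4)+1}{N}.$$

Note that $1.25<\zeta\le1.27$. The vectors $z_i$ are the following.

| Name | Vectors |
|---|---|
| anchors | $N$ copies of $\zeta e_0$ |
| gates | $\bar e_h-\sum_va_{hv}\bar e_v$, for each hidden node $h$ |
| ties | $\pm K(\bar e_j-f_j/\sigma)$, for $1\le j\le J$ |
| feedback pairs | $\pm(o_j+f_j)$, for $1\le j\le J$; and the pair $o_0,\ -o_0-e_0$ |

The number of samples satisfies $n+1\le204M$.

The anchors keep $\|w\|$ near $5/4$, and the gates evaluate the network. The ties copy each randomized weight into a deterministic one, which the gates can read without noise. The feedback pairs return the outputs to the inputs.

### B. Equilibria of the constructed game

Given the learner's mean $w$, put

$$S=1+\|w\|^2,\qquad p_v=\frac{w_v}{S\gamma_v},\qquad u=w_U .$$

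Let $p=(p_0,\dots,p_J)$ and $p^*=(20/41,0,\dots,0)$.

**Lemma 4 (Simulation).** *For a suitable $\epsilon=\eta^{O(D)}$, every $\epsilon$-equilibrium satisfies*

$$|p_j-p_j^*-\kappa_j\,g_j(p)|\le\delta\qquad(0\le j\le J)$$

*for some numbers $\kappa_j\ge10^{-5}/M$.*

*Proof.* **Step 1: optimality conditions.** Let $(x_i)$ be the generator's exact best reply to $w$ in the reduced game. Write $m_i=w\cdot x_i$ and $s_i=\sigma\|x_{i,U}\|$.

We have $W=w+\sigma\xi$, where $\xi$ is standard Gaussian on $U$. Optimality gives $x_i=z_i-\mathbb E[\omega_iW]$, where $\omega_i\in[0,1]$ is a subgradient of $[\cdot]_+$ at $1+W\cdot x_i$. Thus

$$x_i=z_i-\beta_iw-\sigma q_i,\qquad \beta_i\in\partial_aH(1+m_i,s_i),\tag{5}$$

where $q_i=\mathbb E[\omega_i\xi]$ is supported on $U$ and has norm at most $1$. Let $I=\varphi\circ\Phi^{-1}$. Integrating $\xi$ over a half-space gives

$$q_i=I(\beta_i)\,\frac{x_{i,U}}{\|x_{i,U}\|}\qquad\text{if }x_{i,U}\ne0.\tag{6}$$

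By Lem. 1 and strong convexity, both players' means are within $Z^{O(1)}\epsilon^{1/4}$ of their exact best replies. Here $Z=\eta^{-O(D)}$. For a suitable $\epsilon=\eta^{O(D)}$, the optimality condition of the learner's exact reply therefore yields

$$\Big\|w-\sum_i\alpha_ix_i\Big\|\le\nu,\qquad \alpha_i\in\partial_aH(1-\tilde m_i,\tilde s_i),\tag{7}$$

where $|\tilde m_i-m_i|\le\nu$ and $|\tilde s_i-s_i|\le\nu$. Substituting (5), we get

$$\lambda w=\sum_i\alpha_iz_i-\sigma\sum_i\alpha_iq_i+O(\nu),\qquad \lambda=1+\sum_i\alpha_i\beta_i\in[1,n+1].\tag{8}$$

**Step 2: behavior of single samples.** We first bound $\|w\|$. Since $t\,\Phi(-t)\le1$, every sample has $\alpha_i\tilde m_i\le1+\tilde s_i$. For a sample other than a tie, $s_i\le\sigma(2+\|w\|)$.

For ties we use instead $\alpha_i\tilde m_i\le(1+\tilde m_i)/2$. This holds because $\alpha_i\ge\frac12$ when $\tilde m_i<1$, and $\alpha_i\le\frac12$ when $\tilde m_i>1$. By (5), the margins of two opposite ties sum to at most $2\sigma\|w\|$.

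Taking the inner product of (7) with $w$ now gives $\|w\|^2\le2n+\|w\|$. Hence $\|w\|\le2n$.

Consider a sample other than a tie. It satisfies

$$s_i=O^*(\eta^2),\qquad m_i=z_i\cdot w-\beta_i\|w\|^2+O^*(\eta^2).$$

A centered Gaussian with standard deviation $O^*(\eta^2)$ exceeds $\eta/2$ with probability at most $e^{-1/\eta}\le\nu$. It follows that

$$z_i\cdot w\ge S+\eta\ \Rightarrow\ \alpha_i\le\nu,\qquad\quad z_i\cdot w\le S-\eta\ \Rightarrow\ \alpha_i\ge1-\nu.\tag{9}$$

Indeed, in the first case $\tilde m_i\ge1+\eta/2$. In the second, either $m_i<0$ or $\beta_i\ge1-\nu$, and both give $\tilde m_i\le1-\eta/2$.

Similarly, separating the cases $1+m_i>\eta$, $|1+m_i|\le\eta$ and $1+m_i<-\eta$ gives

$$\beta_i\|w\|^2=\min\big\{\|w\|^2,\ [1+z_i\cdot w]_+\big\}+O^*(\eta).\tag{10}$$

For the $j$th pair of ties, put $d_j=Sp_j-u_j/\sigma$. Their margins have means $\pm Kd_j+O^*(1)$ and standard deviations $K+O^*(1)$. Uniformly in $d_j$, we obtain

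$$\alpha_\pm=\Phi(\mp d_j)+O^*(\nu),\qquad \beta_\pm=\Phi(\pm d_j)+O^*(\nu),\qquad q_\pm=\mp\varphi(d_j)f_j+O^*(\nu).\tag{11}$$

**Step 3: a comparison inequality.** We assign to any vector $w'$ the node values $p'_v=w'_v/(S\gamma_v)$, keeping the same $S$. Call $w'$ *accurate* if its input values have modulus at most $n+3$ and each hidden value satisfies (4) up to $\eta^{1/3}$.

By induction on the layers, the node values of an accurate vector are $O^*(1)$. Its outputs are within $O^*(\eta^{1/3})$ of the true outputs on the same inputs. In particular, $|o_j\cdot w'|\le S/15$.

We define comparison vectors $w^0,\dots,w^D$ by means of the rule

$$p'_h=\Big[1+\eta+\sum_va_{hv}p'_v\Big]_+.\tag{12}$$

- The vector $w^0$ agrees with $w$ in coordinate $0$, vanishes on $U$ and on the other inputs, and follows (12) on all layers. It is accurate, since $|p_0|\le\frac12$.
- For $\ell\ge1$, the vector $w^\ell$ agrees with $w$ on $U$, on the inputs and on the layers before $\ell$. It follows (12) from layer $\ell$ on.

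Suppose that $w'=w^\ell$ is accurate. We claim that each group of terms in $\sum_i\alpha_i\,z_i\cdot(w-w')$ listed below is at most $O^*(\eta^{2D+9})$. Note that this is the order of $\nu\,|z_i\cdot(w-w')|$ for samples other than ties.

- An anchor contributes $0$.
- A gate in a layer before $\ell$ contributes $0$. Any other gate has $z_i\cdot w'\ge S+\eta$. By (9), either $\alpha_i\le\nu$ or its term is nonpositive.
- The two vectors of a feedback pair sum to $0$ or $-e_0$, so the pair contributes $\sum_\pm(\alpha_\pm-1)\,z_\pm\cdot(w-w')$. Since $\|w\|\le S/2$, we have $z_\pm\cdot w'\le S/15+S/2\le S-\eta$. By (9), for each sign either $1-\alpha_\pm\le\nu$ or the term is nonpositive.
- A pair of ties contributes $0$ if $\ell\ge1$. If $\ell=0$, it contributes $Kd_j\big(\Phi(-d_j)-\Phi(d_j)+O^*(\nu)\big)$. This is nonpositive unless $d_j=O^*(\nu)$, in which case it is $O^*(\nu)$.

Taking the inner product of (8) with $w-w'$, we conclude that

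$$\lambda\,w\cdot(w-w')\le n\sigma\|u-w'_U\|+\eta^{2D+8}.\tag{13}$$

**Step 4: the gates evaluate the network.** First take $w'=w^0$, and let a hat denote deletion of coordinate $0$. Since $\|\hat w'\|=O^*(\eta^4)\le\sigma$, inequality (13) gives $\|\hat w\|^2\le(n+1)\sigma\|\hat w\|+\sigma^2$. Hence

$$\|\hat w\|\le(n+2)\sigma.\tag{14}$$

By (8), the sum $\sum_i\alpha_i\,z_i\cdot(w-w^0)$ is now $O^*(\eta^4)$. Given the upper bounds of Step 3, each group of terms is therefore at least $-O^*(\eta^4)$.

A gate with $z_i\cdot w\le S-\eta$ would contribute at most $-\eta$. A pair of ties with $|d_j|\ge\eta$ would contribute at most $-K\eta^2/2$. Neither can occur, so

$$p_h>1+\sum_va_{hv}p_v-\eta,\qquad |d_j|<\eta.\tag{15}$$

In particular, the input values of $w$ have modulus at most $n+3$.

Next, suppose that $w$ satisfies (4) up to $\eta^{1/3}$ on the layers before $\ell$. Then $w'=w^\ell$ is accurate, and $w'_U=u$. Divide (13) by $\lambda S^2\eta^{6+2\ell}$, and use $p_h(p_h-p'_h)\ge-(p'_h)^2/4$ on the layers after $\ell$. This yields

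$$\sum_{h\text{ in layer }\ell}p_h(p_h-p'_h)\le O^*(\eta^2).$$

On layer $\ell$, (12) and (15) give $p'_h(p_h-p'_h)\ge-2\eta p'_h$. Subtracting, we get $\sum_h(p_h-p'_h)^2=O^*(\eta)$. So layer $\ell$ satisfies (4) up to $O^*(\eta^{1/2})\le\eta^{1/3}$.

By induction, $w$ itself is accurate. Therefore

$$o_j\cdot w=\frac S{30}\,g_j(p)+O^*(\eta^{1/3}).\tag{16}$$

**Step 5: the network barely acts back on its inputs.** By (9) and (16), all anchors and feedback samples have $\alpha_i\ge1-\nu$.

Let $\alpha_h$ be the multiplier of the gate for node $h$. Coordinate $h$ of (8), multiplied by $\gamma_h$, reads

$$\lambda S\gamma_h^2p_h=\alpha_h-\sum_{h'}a_{h'h}\alpha_{h'}+O^*(\nu).$$

Working backwards from the last layer gives $\alpha_h=O^*(\eta^8)$. In the same way, input coordinate $j\ge1$ of (8) shows that the $j$th pair of ties satisfies

$$K(\alpha_+-\alpha_-)=\lambda S\gamma_j^2p_j+\sum_ha_{hj}\alpha_h+O(\nu)=O^*(\eta^6).\tag{17}$$

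**Step 6: feedback through the norm.** Let $r=w_0$. By (14), $\|w\|^2=r^2+O^*(\eta^4)$. Coordinate $0$ of (8) is

$$\lambda r=N\zeta-1+O^*(\eta)=\Psi(5/4)+O^*(\eta).\tag{18}$$

Since $\lambda\le204M$ and $\Psi(5/4)\ge250M$, we have $r>1.2$. Applying (10) to the anchors gives

$$\lambda r\ge N\min\{r,\ \zeta+1/r\}-O^*(\eta).$$

Together with (18), this forces $r<\zeta\le1.27$. Consequently $S<2.7$ and $|o_j\cdot w|<0.1$.

We can now evaluate (10) and (11). Up to $O^*(\eta)$:

- the anchors have $\beta=1$;
- the ties have $\alpha=\beta=\frac12$;
- the sample $o_0$ has $\beta=(1+o_0\cdot w)/r^2$, and its partner has $\beta=0$;
- the $j$th feedback pair, for $j\ge1$, has $\beta_\pm=(1\pm o_j\cdot w)/r^2$.

The gates are negligible by Step 5, so

$$\lambda=1+N+\frac J2+\frac{2J+1+o_0\cdot w}{r^2}+O^*(\eta).$$

With (16), equation (18) becomes

$$\Psi(r)-\Psi(5/4)=-\frac{S}{30r}\,g_0(p)+O^*(\eta^{1/3}).$$

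On $[1.2,1.27]$ we have $N/2\le\Psi'\le2N$. Moreover, $p_0=r/(1+r^2)+O^*(\eta^4)$. The function $r/(1+r^2)$ equals $20/41$ at $5/4$, and its derivative lies in $[-1,-0.06]$ on that interval. Using the mean value theorem twice, and $S/r\ge2$, we obtain

$$p_0-\frac{20}{41}=\kappa_0\,g_0(p)+O^*(\eta^{1/3}),\qquad \kappa_0\ge\frac{0.06\cdot2}{30\cdot2N}=\frac{10^{-5}}{M}.$$

**Step 7: feedback through the noise.** Fix $j\ge1$, and consider the $f_j$-coordinate of (7). We examine the samples in turn.

If $z_{i,U}=0$, then (5) and (6) give $x_{i,U}=-\beta_i'u$ for some $\beta'_i\in[0,1]$. For the remaining samples put $\beta_i'=\beta_i$, and set aside the terms $-\alpha_i\beta'_iu_j$.

What is left from the ties is $\sigma\,O^*(\eta)$, by (11), (15) and (17).

The feedback samples $\pm(o_{j'}+f_{j'})$ have $x_{\pm,U}=\pm f_{j'}+O^*(\sigma)$. By (6), they have $q_\pm=\pm I(\beta_\pm)f_{j'}+O^*(\sigma)$. Their terms $\alpha_\pm z_{\pm,U}$ cancel up to $\nu$.

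Altogether, with $\lambda'=1+\sum_i\alpha_i\beta'_i\in[1,204M]$,

$$\lambda'\,\frac{u_j}{\sigma}=I(\beta_-)-I(\beta_+)+O^*(\eta),\tag{19}$$

where $\beta_\pm$ belong to the $j$th feedback pair. By Step 6 they lie in $[0.55,0.77]$, where $-I'=\Phi^{-1}$ takes values in $[0.1,1]$. So the right-hand side of (19) equals $2\kappa'(o_j\cdot w)/r^2+O^*(\eta)$ for some $\kappa'\in[0.1,1]$.

By (15), $p_j=u_j/(S\sigma)+O(\eta)$. Using (16), we get

$$p_j=\kappa_j\,g_j(p)+O^*(\eta^{1/3}),\qquad \kappa_j=\frac{\kappa'}{15\lambda'r^2}\ge\frac{10^{-5}}{M}.$$

For large $C$, the errors $O^*(\eta^{1/3})$ are at most $\delta$. ∎

### C. From equilibria to fixed points

A *linear circuit* uses rational constants, addition, maximum, and multiplication by rational constants. We rely on two hardness results.

- Finding an exact fixed point of a map $[0,1]^2\to[0,1]^2$ given by a linear circuit is PPAD-hard [9, Thm. 14].
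- For some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium of a polymatrix game of degree $3$, with two actions per player and payoffs normalized to $[0,1]$, is PPAD-hard [10, Thm. 1].

**Theorem 2 (Hardness).** *Consider unbiased games with $\underline\tau=0$ and $\rho_l=\rho_d=1$. Finding an $\epsilon$-equilibrium is PPAD-complete in each of the following cases:*

1. *exactly one weight is randomized;*
2. *any number of weights are randomized, and $Z/\epsilon\le n^c$ for a suitable absolute constant $c$.*

*Proof.* Membership is Lem. 2.

Let a linear circuit define $G:[0,1]^{J+1}\to[0,1]^{J+1}$, and let $\delta_0\in(0,1)$. Denote by $\pi$ the projection onto the cube. For a parameter $Q$, put $t=Q(p-p^*)$, and let $g(p)$ be $G(\pi t)-t$ clipped coordinatewise to $[-1,1]$.

We have $\max\{a,a'\}=a'+[a-a']_+$, and clipping sends $a$ to $[a+1]_+-[a-1]_+-1$. So $g$ is computed by a network of polynomial size, whose parameters $M$ and $D$ do not depend on $Q$.

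Take $Q=3\cdot10^5M/\delta_0$ and $\delta=1/Q$. By Lem. 4, an $\epsilon$-equilibrium yields a point $p$ with

$$|t_j-Q\kappa_j\,g_j(p)|\le1\qquad\text{for all }j.$$

If $|t_j|>2$, then $g_j(p)$ and $t_j$ have opposite signs, which contradicts this inequality. Hence $|t_j|\le2$, and $|g_j(p)|\le3/(Q\kappa_j)\le\delta_0$. The clipping is thus inactive. Since $\pi$ is nonexpansive,

$$\|G(\pi t)-\pi t\|_\infty\le\delta_0.\tag{20}$$

The game is built in polynomial time. It has $J$ randomized weights and satisfies

$$Z/\epsilon\le\big((MA)^DQ\big)^{O(D)}.\tag{21}$$

For 1, take $J=1$. Fixing which argument attains each maximum of the circuit at $\pi t$ defines a polytope on which $G$ is affine. Minimizing $\|G(t')-t'\|_\infty$ over this polytope is a linear program. Its value is either $0$ or at least $2^{-\mathrm{poly}}$, where the polynomial depends only on the size of the circuit. If $\delta_0$ is below this bound, (20) shows that the program returns an exact fixed point.

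For 2, take a polymatrix game as above, and let $t_j$ be the probability that player $j$ uses the first action. The advantage $V_j(t)$ of that action over the second is affine in $t$, with modulus at most $3$. Put $G(t)=\pi(t+V(t))$.

At a point of the cube that $G$ moves by at most $\delta_0$, the inequality $V_j>\delta_0$ implies $t_j\ge1-\delta_0$, and $V_j<-\delta_0$ implies $t_j\le\delta_0$. Such a point is a $3\delta_0$-Nash equilibrium, so a constant $\delta_0$ suffices. The depth $D$ is constant, and $A$ and $Q$ are polynomial in $M\le n$. Then (21) gives $Z/\epsilon\le n^c$. ∎

## V. Discussion

**Where the hardness comes from.** Against deterministic weights, the generator moves every sample along $w$. The learner experiences this as a change of loss and of regularization, which is what (2) expresses.

A random weight gives the generator a second motive. Its loss is convex, so it also shrinks the corresponding feature to reduce the variance of the margin. By (6), the shrinkage is $\sigma I(\beta)$, where $\beta$ depends on the other weights. The feedback samples sit near margin $-1$, where the learner's loss is linear, so this influence runs in one direction only. Equation (19) uses it to close a loop. If the floor $\sigma$ is set to zero, Thm. 1 solves the game on the same training set in polynomial time.

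**The amount of noise.** Multiply the samples by $a>0$, divide the weights by $a$, and replace $(\rho_l,\rho_d)$ by $(a^2\rho_l,\rho_d/a^2)$. The costs do not change. So Thm. 2 holds for any fixed positive rational floor on the randomized weights, with $\rho_l\rho_d=1$.

Zero floors are not essential for hardness either. Once the means are confined to the boxes of Lem. 1, the costs are $Z^{O(1)}$-Lipschitz. Raising every zero floor, including that of the bias, to $\epsilon/Z^{O(1)}$ then changes the regrets by $O(\epsilon)$.

**Extragradient descent.** It is stated in [4, Sect. II-D] that the conditions for existence of an equilibrium also make the pseudo-gradient monotone. For monotone Lipschitz operators, extragradient methods converge at a polynomial rate [11]. Applied to the instances of Thm. 2.2 with slightly raised floors, this would solve every PPAD problem in polynomial time. Unless that is possible, monotonicity must be treated as an additional assumption.

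## VI. Related Work

The closest works are [2] and [4]. They give sufficient conditions for uniqueness of the equilibrium, together with iterative algorithms. To our knowledge, neither a polynomial-time algorithm for all parameter values nor a hardness result was known for the SVM game. For the Stackelberg prediction game with least-squares loss, which is a different solution concept, Bishop *et al.* [12] gave a bisection method and Wang *et al.* [13] a faster convex reformulation. The link between Euclidean perturbations and SVM regularization, which (2) echoes, is due to Xu *et al.* [14] in the zero-sum setting.

Equilibria of general concave games are PPAD-complete [15]. Anagnostides *et al.* [16] proved PPAD-hardness of performative stability for a quadratic loss with an affine distribution shift, and for strategic classification with classifier-dependent costs. In those results the reduction is free to design the opponent's response or cost. Here the losses and the Euclidean cost are fixed, and the deterministic game is tractable.

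Farina and Perdomo [17] showed that performatively stable *mixtures* of models can be found efficiently. There, the data respond to the model that is drawn. In a randomized prediction game the generator responds to the distribution, and randomization has the opposite computational effect.

Several of our tools come from equilibrium computation. Bisection over a family of convex programs solves bimatrix games of rank one [18]. Mehta [9] established the contrast between one- and two-dimensional linear circuits, and evaluated circuits by a parametric linear program. The use of rapidly decreasing scales to keep later gates from disturbing earlier ones goes back to Krentel [19], and was applied to quadratic programs by Fearnley *et al.* [20]. What is new here is the reduction of the SVM game to a scalar equation, and the realization of circuits and feedback by training samples.

## VII. Conclusions and Future Work

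We have shown that randomization changes the complexity of the SVM prediction game. With deterministic weights, equilibria can be approximated efficiently without any monotonicity assumption. One random weight makes high-precision computation PPAD-complete. Allowing more rules out a fully polynomial approximation scheme, unless all of PPAD is solvable in polynomial time.

Our results concern worst-case data, and they leave three cases open. We have not settled the game in which all weights share the same positive floor. We have not treated binding box constraints on the means; the experiments in [4] use both such constraints and a common floor. Finally, for unequal noise on the samples alone, we do not know whether the dependence on $Z/\epsilon$ in Thm. 1.2 can be made polylogarithmic.

## References

[1] N. Dalvi, P. Domingos, Mausam, S. Sanghai, and D. Verma, "Adversarial classification," *KDD*, 2004.

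[2] M. Brückner, C. Kanzow, and T. Scheffer, "Static prediction games for adversarial learning problems," *J. Mach. Learn. Res.*, vol. 13, pp. 2617–2654, 2012.

[3] B. Biggio, G. Fumera, and F. Roli, "Adversarial pattern classification using multiple classifiers and randomisation," *SSPR & SPR*, 2008.

[4] S. Rota Bulò, B. Biggio, I. Pillai, M. Pelillo, and F. Roli, "Randomized prediction games for adversarial machine learning," arXiv:1609.00804, 2016.

[5] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, no. 3, 2009.

[6] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, "Games with continuous, convex pay-off," in *Contributions to the Theory of Games I*, Princeton, 1950.

[7] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, vol. 39, no. 6, pp. 2531–2597, 2010.

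[9] R. Mehta, "Constant rank bimatrix games are PPAD-hard," *STOC*, 2014; arXiv:1402.3350.

[10] A. Rubinstein, "Inapproximability of Nash equilibrium," *STOC*, 2015; arXiv:1405.3322.

[11] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, vol. 15, no. 1, 2004.

[12] N. Bishop, L. Tran-Thanh, and E. Gerding, "Optimal learning from verified training data," *NeurIPS*, 2020.

[13] J. Wang, H. Chen, R. Jiang, X. Li, and Z. Li, "Fast algorithms for Stackelberg prediction game with least squares loss," *ICML*, 2021; arXiv:2105.05531.

[14] H. Xu, C. Caramanis, and S. Mannor, "Robustness and regularization of support vector machines," *J. Mach. Learn. Res.*, vol. 10, 2009.

[15] C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and M. Zampetakis, "The computational complexity of multi-player concave games and Kakutani fixed points," *EC*, 2023.

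[16] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan, "On the computational complexity of performative prediction," arXiv:2601.20180, 2026.

[17] G. Farina and J. C. Perdomo, "The stability of online algorithms in performative prediction," arXiv:2602.24207, 2026.

[18] B. Adsul, J. Garg, R. Mehta, and M. Sohoni, "Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm," *STOC*, 2011.

[19] M. W. Krentel, "On finding and verifying locally optimal solutions," *SIAM J. Comput.*, vol. 19, no. 4, 1990.

[20] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," *STOC*, 2024; arXiv:2311.13738.
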